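# The sharp range of the generalized multi-bang principle for divergence-form operators with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized multi-bang principle of Clason and Kunisch says that the control obtained from their primal-dual system takes one of the prescribed values wherever the state misses the target. Their proof requires Lipschitz coefficients and adjoint states in $W^{2,1}$. We determine how far these assumptions can be weakened for Dirichlet problems in divergence form in dimension $n\ge2$, with a symmetric or sectorial coefficient matrix. Suppose that its upper ellipticity bound is in $L^s$ and the reciprocal of its lower bound is in $L^t$. Then the principle holds for all such operators if and only if $1/s+1/t\le 2/(n-1)$ and $(n,s,t)\ne(3,1,\infty)$. In the exceptional case, an upper bound in $L\log L$ suffices, while $L\log^\vartheta L$ with $\vartheta<1$ does not. The negative results rest on scalar coefficients $a$ on a cube for which the solution of $-\operatorname{div}(a\nabla p)=1$ with zero boundary values is constant outside a set of arbitrarily small measure. They yield control problems that have no solution although the state misses the target everywhere.

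## 1. Introduction

We study the multi-bang control problem

$$
\min_{u_1\le u\le u_d} J(u):=\frac12\|A^{-1}u-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\,\big|\{x\in\Omega: u(x)\notin\{u_1,\dots,u_d\}\}\big| \tag{1.1}
$$

introduced in [1]. Here $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and open, $z\in L^2(\Omega)$, and $u_1<\dots<u_d$ with $d\ge2$. The operator $A$ is *admissible*: it is an isomorphism $V\to V^*$ for a Hilbert space $V$ that is compactly and densely embedded in $L^2(\Omega)$. Throughout, $\alpha,\beta>0$ satisfy the condition of [1] that excludes free arcs,

$$
\beta\ge\tfrac\alpha8(u_{i+1}-u_i)^2\qquad(1\le i<d). \tag{1.2}
$$

Put $c_i=\frac\alpha2(u_i+u_{i+1})$ for $1\le i<d$, and $c_0=-\infty$, $c_d=\infty$. By [1, Theorem 2.1], the system

$$
A\bar y=\bar u,\qquad A^*\bar p=z-\bar y,\qquad
\bar u(x)\in\begin{cases}\{u_i\}&\text{if }c_{i-1}<\bar p(x)<c_i,\\ [u_i,u_{i+1}]&\text{if }\bar p(x)=c_i\end{cases} \tag{1.3}
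$$

has exactly one solution. The *generalized multi-bang principle* is the statement that

$$
\text{for almost every }x\in\Omega,\qquad \bar u(x)\in\{u_1,\dots,u_d\}\quad\text{or}\quad\bar y(x)=z(x). \tag{1.4}
$$

When it holds and $\bar y\neq z$ almost everywhere, $\bar u$ solves the nonconvex problem (1.1) by [1, Corollary 3.3]. In [1, Proposition 2.3], the principle is proved for

$$
Ay=-\operatorname{div}(a\nabla y)+\operatorname{div}(by),\qquad b\in L^\infty(\Omega)^n, \tag{1.5}
$$

provided that $a$ is Lipschitz and $A^{-*}(L^2(\Omega))\subset W^{2,1}(\Omega)$. This already excludes a body made of two materials.

We ask what the principle really requires of $a$. Let $\lambda(x)$ and $\mu(x)$ be lower and upper ellipticity bounds of $a(x)$; the precise setting is given in Section 2.1. We prove (1.4) under either of the following conditions:

- **(H1)** $\mu\in L^s(\Omega)$ and $1/\lambda\in L^t(\Omega)$, where $s,t\in[1,\infty]$ satisfy
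$$
\frac1s+\frac1t\le\frac2{n-1}\qquad\text{and}\qquad(n,s,t)\ne(3,1,\infty); \tag{1.6}
$$
- **(H2)** $n=3$, $\mu\log(e+\mu)\in L^1(\Omega)$ and $1/\lambda\in L^\infty(\Omega)$.

Our main result is that no triple can be added to (1.6), and that the power of the logarithm in (H2) cannot be lowered. In each remaining case we construct a scalar coefficient on a cube whose torsion function, the solution of $-\operatorname{div}(a\nabla p)=1$ with zero boundary values, is constant on a set of nearly full measure.

Principles of the form (1.4) go back to bang-bang control [2,3]. They are proved by showing twice that the gradient of a Sobolev function vanishes almost everywhere on its level sets, which is why second derivatives are needed. Brezis asked whether $\Delta p=0$ almost everywhere on $\{p=c\}$ when $\Delta p$ is merely integrable. Ambrosio, Ponce and Rodiac [4] proved this, even for measures; see also [5] and the references in [4]. These arguments use singular integrals to differentiate $\nabla p$ approximately, and do not apply to measurable coefficients. The case of uniformly elliptic $a$ and bounded right-hand side may be familiar to specialists. We know of no earlier result on this question for nonuniformly elliptic coefficients under integrability assumptions alone.

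The exponent $2/(n-1)$ is known from a different problem. Improving on Trudinger [6], Bella and Schäffner [7] proved local boundedness and Harnack's inequality for $s,t>1$ with $1/s+1/t<2/(n-1)$; see [8] for later developments. We borrow from [7] the use of Sobolev inequalities on well-chosen spheres. Beyond that range, Franchi, Serapioni and Serra Cassano [9] found unbounded solutions for $n\ge4$. A counterexample to (1.4) needs more than such a singularity, since the failure has to occur on a set of positive measure.

Our example is a binary tree of thin conducting fibers that joins the boundary to a Cantor set of nearly full measure. Its scaling explains the threshold. A fiber of unit length, radius $\varepsilon$ and conductivity $\kappa$ has conductance about $\kappa\varepsilon^{n-1}$. A sheath of conductivity $\gamma$ around it has conductance about $\gamma\varepsilon^{n-3}$. The tree therefore keeps its flux if $\kappa/\gamma\gg\varepsilon^{-2}$, and integrability allows $\kappa/\gamma$ to be almost $\varepsilon^{-(n-1)(1/s+1/t)}$. That such fibers can produce nonlocal effects is well known in homogenization, following Khruslov; see [10].

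Section 2 establishes the principle under (H1) or (H2). Section 3 constructs the torsion function with a plateau. Section 4 draws the consequences for (1.1) and states the resulting classification.

## 2. Validity of the principle

### 2.1. Setting and an absorption lemma

Let $a:\Omega\to\mathbb R^{n\times n}$ be measurable. We assume that there are positive functions $\lambda,\mu$ with $\mu,1/\lambda\in L^1(\Omega)$ and a constant $\Lambda$ such that, almost everywhere and for all $\xi,\zeta\in\mathbb R^n$,

$$
\lambda|\xi|^2\le a\xi\cdot\xi\le\mu|\xi|^2,\qquad |a\xi\cdot\zeta|\le\Lambda(a\xi\cdot\xi)^{1/2}(a\zeta\cdot\zeta)^{1/2}. \tag{2.1}
$$

The second (sector) condition is automatic if $a$ is symmetric, or bounded and uniformly elliptic.

Let $V\subset W^{1,1}_0(\Omega)$ be the completion of $C_c^\infty(\Omega)$ in the norm $\|\varphi\|_V^2=\int a\nabla\varphi\cdot\nabla\varphi$. Then $L:=-\operatorname{div}(a\nabla\,\cdot)$ is an isomorphism $V\to V^*$ by the Lax–Milgram lemma, and $L^\infty(\Omega)\subset V^*$.

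A sequence that is bounded in $V$ and converges in $L^1$ converges weakly in $V$. By approximation, $V$ therefore contains all Lipschitz functions vanishing on $\partial\Omega$. For $p\in V$ and Lipschitz $\Theta$, it also contains $\Theta(p)$ if $\Theta(0)=0$, and $\varphi\,\Theta(p)$ if $\Theta$ is bounded and $\varphi$ is Lipschitz with compact support.

For a distribution $f$ we write
$$\|f\|_{\mathcal M}=\sup\{\langle f,\varphi\rangle:\varphi\in C_c^\infty(\Omega),\ |\varphi|\le1\},$$
and $T_k$ denotes truncation at the levels $\pm k$.

The following variant of the $L^1$ estimate of Brezis and Strauss [11] makes a residual of small mass uniformly small, while changing the solution only on a small set.

**Lemma 2.1.** *Let $f\in V^*$ with $\|f\|_{\mathcal M}<\infty$, and let $\tau>0$. Then there are $w\in V$ and $h\in L^\infty(\Omega)$ with*
$$
Lw=f-h,\qquad |h|\le\tau,\qquad |\{w\ne0\}|\le\tau^{-1}\|f\|_{\mathcal M}.
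$$

**Proof.** The functional $\tau\|\cdot\|_{L^1}$ is convex and continuous on $V$, and $L$ is bounded and coercive. Hence the variational inequality $f-Lw\in\partial(\tau\|\cdot\|_{L^1})(w)$ has a solution [12, Theorem I.4.1]. Then $h:=f-Lw$ is a function with $|h|\le\tau$ and $hw=\tau|w|$.

Approximating $w$ by test functions shows that $\langle f,\tanh(jw)\rangle\le\|f\|_{\mathcal M}$ for all $j\in\mathbb N$. Since $\langle Lw,\tanh(jw)\rangle\ge0$, we obtain $\tau\int|\tanh(jw)|\le\|f\|_{\mathcal M}$. Now let $j\to\infty$. $\square$

### 2.2. Level sets

**Theorem 2.2.** *Assume (2.1) and either (H1) or (H2). Let $p\in V$ satisfy $Lp=f\in L^1(\Omega)$ in the sense of distributions. Then, for every $c\in\mathbb R$, we have $f=0$ almost everywhere on $\{p=c\}$.*

**Proof.** *Step 1: reductions.* It suffices to treat bounded $f$. Indeed, suppose that $G=\{p=c,\ |f|>\tau\}$ has positive measure for some $\tau>0$. Choose $k>\tau$ with $\|f-T_kf\|_{L^1}<\tau|G|$, and apply Lemma 2.1 to $Lp-T_kf\in V^*$. Then $L(p-w)=T_kf+h$ is bounded and nonzero on $G$, while $p-w=c$ on a subset of $G$ of positive measure.

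Under (H1) we may lower $s$ and $t$ so that $1/s+1/t=2/(n-1)$, with $s=t=1$ if $n=2$, and with $s>1$ if $n\ge3$. At least one of the two exponents is then finite.

*Step 2: rescaling.* Let $f\in L^\infty(\Omega)$, and put $\mu_0=\mu\mathbf 1_{\{p\ne c\}}$ and $\nu_0=\lambda^{-1}\mathbf 1_{\{p\ne c\}}$. Consider the integrable functions

$$
\mathbf 1_{\{p\neq c\}},\quad\mu_0,\quad\nu_0,\quad\text{and}\quad
\begin{cases}\mu_0^s\ \ (\text{if }s<\infty),\quad \nu_0^t\ \ (\text{if }t<\infty)&\text{under (H1)},\\ \mu_0\log(e+\mu_0)&\text{under (H2)}.\end{cases} \tag{2.2}
$$

Almost every $x_0\in\{p=c\}$ is a Lebesgue point of these functions and of $f$. We show that $f(x_0)=0$ at such a point.

For small $r$, put $w(x)=r^{-2}(p(x_0+rx)-c)$. We compose $a$, $f$ and the functions (2.2) with $x\mapsto x_0+rx$, without changing their names. Then $-\operatorname{div}(a\nabla w)=f$ in $B_2$, and the integrals of (2.2) over $B_2$ tend to zero as $r\to0$.

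Let $W=a\nabla w\cdot\nabla w$ and $I(r)=\int_{B_1}W$, so that $\int_{B_2}W=2^{n+2}I(2r)$. Since $\nabla w=0$ almost everywhere on $\{w=0\}$, (2.1) gives

$$
|a\nabla w|^2\le\Lambda^2\mu_0W,\qquad|\nabla w|^2\le\nu_0W. \tag{2.3}
$$

Test the equation with $T_kw$ times a radial cutoff function. Let the cutoff tend to $\mathbf 1_{B_\rho}$, and then let $k\to\infty$. For almost every $\rho\in(1,2)$ this gives

$$
I(r)\le\|f\|_{L^\infty}\int_{B_2}|w|+\Lambda\Big(\int_{\partial B_\rho}\mu_0w^2\Big)^{1/2}\Big(\int_{\partial B_\rho}W\Big)^{1/2}. \tag{2.4}
$$

*Step 3: a good sphere.* By Fubini's theorem and Chebyshev's inequality, we can choose $S=\partial B_\rho$ such that (2.4) holds, $w|_S\in W^{1,1}(S)$, and the integrals over $S$ of $W$ and of (2.2) are at most ten times their integrals over $B_2$. For small $r$, the function $w$ then vanishes on at least half of $S$. We claim that

$$
\int_S\mu_0w^2\le o(1)\int_SW\qquad\text{as }r\to0. \tag{2.5}
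$$

Under (H1), let $q=2t/(t+1)$ and let $s'$ be conjugate to $s$. Then $\frac1{2s'}=\frac1q-\frac1{n-1}$, and either $q<n-1$, or $n=2$ and $q=1$. In both cases the Sobolev–Poincaré inequality $\|w\|_{L^{2s'}(S)}\le C\|\nabla w\|_{L^q(S)}$ holds. By (2.3) and Hölder's inequality,
$$
\int_S\mu_0w^2\le C\|\mu_0\|_{L^s(S)}\|\nu_0\|_{L^t(S)}\int_SW.
$$
Both norms are bounded, and one with a finite exponent tends to zero. This is (2.5).

Under (H2), we have $\|w\|_{H^1(S)}^2\le C\int_SW$, and we may assume $\int_SW>0$. Trudinger's inequality [13] on the two-dimensional sphere gives a constant $c'>0$, independent of $r$, such that $g=c'w^2/\int_SW$ satisfies $\int_Se^{2g}\le C$. For $m,g\ge0$ and $0<\tau<1$ we have
$$mg\le m\log(e+m/\tau)+\tau e^{2g},$$
as one sees by distinguishing whether $g\le\log(e+m/\tau)$. Hence
$$
\int_S\mu_0g\le(1+|\log\tau|)\int_S\mu_0\log(e+\mu_0)+C\tau .
$$
Letting first $r\to0$ and then $\tau\to0$ proves (2.5).

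*Step 4: conclusion.* For small $r$, the function $w$ also vanishes on half of $B_2$. Poincaré's inequality and (2.3) give
$$\int_{B_2}|w|\le C\int_{B_2}|\nabla w|\le o(1)\,I(2r)^{1/2}.$$
Together with (2.4) and (2.5), this yields $I(r)\le o(1)(1+I(2r))$. Thus $I$ is bounded along $r=2^{-j}$. For $\varphi\in C_c^\infty(B_1)$ with $\int\varphi=1$, we obtain along this sequence
$$
\Big|\int f\varphi\Big|\le C\int_{B_1}|a\nabla w|\le C\Big(\int_{B_1}\mu_0\Big)^{1/2}I(r)^{1/2}\to0 .
$$
The left-hand side tends to $|f(x_0)|$. $\square$

**Corollary 2.3.** *Let $A$ be an admissible operator of the form (1.5) on $V$, where $a$ satisfies (2.1) and either (H1) or (H2). Then (1.4) holds for every $z\in L^2(\Omega)$.*

**Proof.** The adjoint equation reads $-\operatorname{div}(a^T\nabla\bar p)=z-\bar y+b\cdot\nabla\bar p$, and its right-hand side is integrable. By Theorem 2.2 for $a^T$, this right-hand side vanishes almost everywhere on each set $\{\bar p=c_i\}$. So does $\nabla\bar p$, and hence $\bar y=z$ there. Elsewhere, (1.3) gives $\bar u\in\{u_1,\dots,u_d\}$. $\square$

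## 3. A torsion function with a plateau

In this section $n\ge3$, $\Omega=(-1,1)^n$, and all coefficients are scalar. We treat two cases together.

- **(I)** Given $s,t\in[1,\infty]$ with $1/s+1/t>2/(n-1)$, we require $a\in L^s(\Omega)$ and $1/a\in L^t(\Omega)$.
- **(II)** Given $n=3$ and $\vartheta\in[0,1)$, we require $a\log^\vartheta(e+a)\in L^1(\Omega)$ and $1/a\in L^\infty(\Omega)$.

Fix $\delta\in(0,\frac18]$. The constants in $\lesssim$ and $\simeq$ may depend on the parameters fixed in Section 3.1. They do not depend on the generation $k$ or on the number $M$ introduced later.

### 3.1. The tree

Extend the standard basis periodically by $e_{k+n}=e_k$, and let $r_k=2^{-k/n}$. For $k\ge1$ put
$$
H_k=(1-\delta)(1+\delta/k)\,2^{1-\lceil k/n\rceil},\qquad G_k=H_k-2H_{k+n}.
$$
Then $H_k<1$ is decreasing, $H_k\simeq r_k$, $G_k\simeq r_kk^{-2}$, and $G_k\le H_{k+n}/4$.

For a word $v\in\{\pm1\}^k$ of length $|v|=k\ge0$, define
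$$
x_v=\sum_{j=1}^kv_j(H_j-H_{j+n})e_j,\qquad Q_v=\{x:|(x-x_v)\cdot e_j|\le H_j\text{ for }k<j\le k+n\}.
$$
The boxes of the two children of $v$ are obtained by removing the slab $|(x-x_v)\cdot e_{k+1}|<G_{k+1}$ from $Q_v$. The Cantor set $E=\bigcap_k\bigcup_{|v|=k}Q_v$ satisfies
$$
|E|=(1-\delta)^n|\Omega|,\qquad|E\cap Q_v|=m_k:=2^{-k}|E|\simeq r_k^n .
$$

We next choose the widths and conductivities. In case (I), pick $\theta_1,\theta_2\ge0$ and $\theta>0$ with $\theta_1+\theta_2=2+2\theta$ as follows. If $s<\infty$ we require $s\theta_1<n-1$, and otherwise $\theta_1=0$. The same is required of $t$ and $\theta_2$. This is possible because $(n-1)(1/s+1/t)>2$. Then take $N>2$ so large that $N\theta\ge2$ and, for whichever of $s,t$ are finite,
$$
N(n-1-s\theta_1)>1,\qquad N(n-1-t\theta_2)>1 .
$$
In case (II), take $N>3/(1-\vartheta)$.

Write $\hat k=k+k_0$ with $k_0>n$ to be fixed. Put $\rho_k=r_k\varepsilon_k$ for $k\ge-n$ and $\bar\rho_k=2\sqrt n\,\rho_{k-n}$ for $k\ge0$, where the parameters are as follows.

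| | $\varepsilon_k$ | $R_k$ | $\gamma_k$ | $\kappa_k$ | $\nu_k$ |
|---|---|---|---|---|---|
| (I) | $\hat k^{-N}$ | $2\bar\rho_k$ | $\varepsilon_k^{\theta_2}$ | $\varepsilon_k^{\theta-\theta_1}$ | $\varepsilon_k^{-\theta_1}$ |
| (II) | $\exp(-\hat k^N)$ | $r_k\varepsilon_k^{1/2}$ | $1$ | $\hat k^{2-N}/(\varepsilon_{k-1}\varepsilon_{k-2})$ | $\kappa_k\varepsilon_k^{-1/2}$ |

We fix $k_0$ so large that
$$
2\bar\rho_k\le R_k<G_{k+1}\qquad\text{for all }k\ge0. \tag{3.1}
$$

Denote the parent of $v$ by $v^-$. For $|v|=k$, the *joint* of $v$ is the box
$$
K_v=\{x:|(x-x_v)\cdot e_j|\le\rho_j\text{ for }k-n<j\le k\}.
$$
For $k\ge1$, the faces of $K_{v^-}$ and $K_v$ orthogonal to $e_k$ are translates of each other along $e_k$. The *fiber* $F_v$ is the box that connects the two facing ones. For the empty word $\emptyset$, the fiber $F_\emptyset$ connects $K_\emptyset$ to the side $\{x_n=-1\}$ of $\Omega$ in the same way. The length $\ell_k$ and the cross-sectional area $S_k$ of $F_v$ satisfy
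$$
\ell_k\simeq r_k,\qquad S_k=\prod_{k-n<j<k}2\rho_j,\qquad|K_v|=2\rho_kS_k=2\rho_{k+1-n}S_{k+1}.
$$

The *sheath* of $v$ is the cylinder
$$
U_v=\{x\in Q_v:\operatorname{dist}(x,x_v+\mathbb Re_{k+1})\le R_{k+1}\}.
$$
We give $\emptyset$ a formal parent $*$ of length $-1$, with $U_*=\{x\in\overline\Omega:\operatorname{dist}(x,\mathbb Re_n)\le R_0\}$.

By (3.1), we have $F_v\cup K_v\subset U_{v^-}$. The concentric double $2K_v$ lies in $U_v$ and misses the boxes of the children of $v$. Moreover, $U_v$ lies in the slab $|(x-x_v)\cdot e_{k+2}|<G_{k+2}$, so it misses the boxes of the grandchildren of $v$. Likewise, $U_*$ misses the boxes of length one. Consequently, **the sheaths do not meet $E$, and two different sheaths meet only if they belong to a parent and its child.**

### 3.2. An approximate solution

Let $a_0=1$ outside the sheaths. At any other point, let $a_0=\gamma_{|v|+1}$, where $v$ is the longest word whose sheath contains the point. For $M\ge1$ put
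$$
a_1=\sum_v\kappa_{|v|}\mathbf 1_{F_v},\qquad a_2=\sum_v\nu_{|v|}\mathbf 1_{K_v},\qquad a^M=a_0+Ma_1+M^2a_2 .
$$
The space $V$ associated with $a^M$ does not depend on $M$, and we give it the norm belonging to $M=1$.

**Lemma 3.1.** *The coefficient $a^M$ has the integrability required in (I) or (II), respectively. The space $V$ is embedded continuously in $L^q(\Omega)$ for some $q>2$, and compactly in $L^2(\Omega)$.*

**Proof.** In case (I), the union $U^k$ of the sheaths of radius $R_k$ has measure $\lesssim\varepsilon_k^{n-1}$. It contains all fibers and joints of generation $k$. For finite exponents, the integrability thus follows from the convergence of $\sum_k\varepsilon_k^{n-1-s\theta_1}$ and $\sum_k\varepsilon_k^{n-1-t\theta_2}$. If $s=\infty$, then $\kappa_k,\nu_k\le1$. If $t=\infty$, then $a_0=1$.

In case (II), we have $a^M\ge1$. The fibers of generation $k$ have total volume $\lesssim\varepsilon_{k-1}\varepsilon_{k-2}$, and the joints have total volume $\lesssim\varepsilon_k\varepsilon_{k-1}\varepsilon_{k-2}$. Since $\log(e+\nu_k)\lesssim\hat k^N$, the integrability follows from $\sum_k\hat k^{2-N+N\vartheta}<\infty$.

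For the embeddings, we first show that
$$
\sup_{x\in\Omega}\int_\Omega a_0(y)^{-1}|x-y|^{1-n}\,dy<\infty. \tag{3.2}
$$
This is clear in case (II). In case (I), we have $\int_{U^k}|x-y|^{1-n}dy\lesssim r_k+\varepsilon_k^{n-1}$. Indeed, the boxes $Q_v$ with $|v|=k-1$ that lie within distance $r_k$ of $x$ contribute $\lesssim r_k$. On each other such box, the kernel is comparable to its mean, and the sheath fills a fraction $\lesssim\varepsilon_k^{n-1}$. Since $\sum_k\varepsilon_k^{-\theta_2}(r_k+\varepsilon_k^{n-1})<\infty$, (3.2) follows.

For $\varphi\in C_c^\infty(\Omega)$ we have $|\varphi(x)|\lesssim\int|\nabla\varphi(y)||x-y|^{1-n}dy$. By (3.2) and the Cauchy–Schwarz inequality,
$$\varphi(x)^2\lesssim\int a_0(y)|\nabla\varphi(y)|^2|x-y|^{1-n}\,dy.$$
Hence $V\hookrightarrow L^q(\Omega)$ for $q<2n/(n-1)$. Compactness in $L^2$ follows by interpolation with the compact embedding $W_0^{1,1}(\Omega)\hookrightarrow L^1(\Omega)$. $\square$

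We now construct a potential that drives the flux $m_k$ through every fiber of generation $k$. The required potential difference along such a fiber, and the sum of all later differences, are
$$
D_k=\frac{m_k\ell_k}{\kappa_kS_k}\quad(k\ge0),\qquad P_k=\sum_{j>k}D_j\quad(k\ge-1).
$$
We have
$$
D_k\simeq\frac{r_k^2}{\kappa_k\varepsilon_k^{n-1}}\ \text{ in case (I)},\qquad D_k\simeq r_k^2\hat k^{N-2}\ \text{ in case (II)}. \tag{3.3}
$$
In both cases this is $r_k^2$ times a power of $\hat k$. Thus $D_{k+1}\simeq D_k$, $P_k\lesssim D_k$, and $\sum_kD_k^{1/2}<\infty$.

Fix $v$ with $|v|=k$. We use the coordinates
$$\xi=v_k(x-x_v)\cdot e_k,\qquad\zeta=(x-x_v)\cdot e_{k+1},$$
where $v_0:=1$. Define two continuous trapezoidal functions, affine on the intervals not mentioned:

- $X_k(\xi)$ equals $1$ for $|\xi|\le\rho_k$, and $0$ outside $(-\rho_k-\ell_k,\,H_{k+n})$;
- $Y_k(\zeta)$ equals $1$ for $|\zeta|\le\rho_{k+1-n}$, and $0$ for $|\zeta|\ge\rho_{k+1-n}+\ell_{k+1}$.

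Their slopes are $\lesssim1/r_k$.

Let $\chi_k$ be the continuous radial function on $\mathbb R^{n-1}$ that equals $1$ up to radius $\bar\rho_k$, vanishes beyond radius $R_k$, and is harmonic in between. Let $\chi_v^-$ be $\chi_k$ in the variables orthogonal to the line $x_v+\mathbb Re_k$. Let $\chi_v^+$ be $\chi_{k+1}$ in the variables orthogonal to $x_v+\mathbb Re_{k+1}$. Put
$$
\varphi_v=X_k(\xi)\,Y_k(\zeta)\,\psi_v,\qquad\psi_v=1-(1-\chi_v^-)(1-\chi_v^+).
$$

**Lemma 3.2.** *The function $\varphi_v$ is supported in $U_{v^-}\cup U_v$ and is positive on $2K_v$. It equals $1$ on $K_v$, equals $X_k(\xi)$ on $F_v$, and equals $Y_k(\zeta)$ on the fibers of the two children of $v$. It vanishes on all other fibers and joints.*

**Proof.** All claims but the last follow directly from the definitions and (3.1). The only sheaths that can meet $U_{v^-}\cup U_v$ belong to $v$, its parent, its grandparent, its sibling and its two children. We therefore need only consider $F_w\cup K_w$ with $w^-$ in this list.

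If $w$ is the sibling, or if $w^-$ is the sibling or the grandparent, this set lies in $\{\xi\le-\rho_k-\ell_k\}$. For the grandparent, this uses that $F_w\cup K_w$ has half-width $\rho_{k-n}$ in direction $e_k$. If $w^-$ is a child of $v$, the set has half-width $\rho_{k+1}$ in direction $e_{k+1}$, so it lies in $\{|\zeta|\ge\rho_{k+1-n}+\ell_{k+1}\}$. The joints of the children lie there too. In all these cases $X_kY_k=0$. $\square$

In particular, the fibers and joints have disjoint interiors, and $2K_v$ meets only $K_v$ and the three adjacent fibers.

To carry the flux across $K_v$, we use the harmonic polynomial
$$
q_v=\frac{m_k}{2|K_v|}\big(\zeta^2-(\xi-\rho_k)^2\big).
$$
Its outer normal derivative on $\partial K_v$ is $-m_k/S_k$ on the face shared with $F_v$. It is $m_{k+1}/S_{k+1}$ on the two faces shared with the fibers of the children, and zero on the other faces.

Fix a smooth function that equals $1$ on $[-1,1]^n$ and is supported in $(-2,2)^n$, and rescale it to a cutoff $\omega_v$ for $K_v\subset2K_v$. Put $\tilde q_v=\nu_k^{-1}\omega_vq_v$.

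**Lemma 3.3.** *For $|v|=k$,*
$$
P_k\|\operatorname{div}(a_0\nabla\varphi_v)\|_{\mathcal M}+\sum_{i=0}^1\|\operatorname{div}(a_i\nabla\tilde q_v)\|_{\mathcal M}\lesssim m_k\hat k^{-2}, \tag{3.4}
$$
$$
\|P_k\varphi_v\|_V^2+\|\tilde q_v\|_V^2\lesssim m_kD_k. \tag{3.5}
$$

**Proof.** We use the product rule $\|\nabla(fg)\|_{\mathcal M}\le\|f\|_\infty\|\nabla g\|_{\mathcal M}+\|g\|_\infty\|\nabla f\|_{\mathcal M}$ for bounded functions of bounded variation.

*The functions $\varphi_v$.* We claim that
$$
P_k\Big(\|\operatorname{div}(a_0\nabla\varphi_v)\|_{\mathcal M}+\int a_0|\nabla\varphi_v|^2\Big)\lesssim m_k\hat k^{-2}. \tag{3.6}
$$

In case (I), the parameters of neighboring generations are comparable. The support of $\varphi_v$ has measure $\lesssim r_k\rho_k^{n-1}$, and
$$|\nabla\varphi_v|\lesssim\rho_k^{-1},\qquad\|\nabla^2\varphi_v\|_{\mathcal M}\lesssim r_k\rho_k^{n-3}.$$
At most six sheaths meet this support. On it, $a_0$ agrees with a linear combination, with coefficients $\lesssim\gamma_k$, of the indicator functions of these sheaths and their intersections. These are convex sets of perimeter $\lesssim r_k\rho_k^{n-2}$. The bracket in (3.6) is therefore $\lesssim\gamma_kr_k\rho_k^{n-3}$. By (3.3), the left-hand side of (3.6) is
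$$
\lesssim r_k^n\,\frac{\gamma_k}{\kappa_k\varepsilon_k^2}=r_k^n\varepsilon_k^\theta\lesssim m_k\hat k^{-2}.
$$

In case (II), we have $a_0=1$, and on $\mathbb R^2$
$$
\|\Delta\chi_k\|_{\mathcal M}=2\|\nabla\chi_k\|_{L^2}^2=\frac{4\pi}{\log(R_k/\bar\rho_k)}\lesssim\hat k^{-N},\qquad\|\nabla\chi_k\|_{L^1}\lesssim R_k .
$$
Write
$$\Delta\varphi_v=X_kY_k\,\Delta\psi_v+2\nabla(X_kY_k)\cdot\nabla\psi_v+\psi_v\,\Delta(X_kY_k).$$
Since $|\Delta\psi_v|\le\sum_\pm(|\Delta\chi_v^\pm|+|\nabla\chi_v^\pm|^2)$, the first term has mass $\lesssim r_k\hat k^{-N}$. The second has mass $\lesssim R_k$. The third has density $\lesssim1/r_k$ on pieces of planes of total area $\lesssim r_kR_k$, so its mass is $\lesssim R_k$ as well. Similarly, $\int|\nabla\varphi_v|^2\lesssim r_k\hat k^{-N}+R_k$. As $R_k\lesssim r_k\hat k^{-N}$, (3.6) follows from (3.3).

By Lemma 3.2, $a_2\nabla\varphi_v=0$ and
$$\int a_1|\nabla\varphi_v|^2=\frac{m_k}{D_k}+\frac{2m_{k+1}}{D_{k+1}}.$$
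Together with (3.6) and $P_k\lesssim D_k$, this proves the assertions on $\varphi_v$.

*The functions $\tilde q_v$.* The half-widths of $K_v$ lie between $\rho_k$ and $\Gamma_k\rho_k$, where $\Gamma_k=\rho_{k-n}/\rho_k$. In case (I), $\Gamma_k$ is bounded. In case (II), $\log\Gamma_k\lesssim\hat k^{N-1}$. In both cases, for every fixed $C$,
$$
\Gamma_k^C\,\kappa_k/\nu_k\lesssim\hat k^{-2}. \tag{3.7}
$$
With $C$ denoting various constants that depend only on $n$, we have
$$
|\nabla\tilde q_v|+\rho_k|\nabla^2\tilde q_v|\lesssim\Gamma_k^C\,m_k\,\nu_k^{-1}\rho_k^{1-n}.
$$
On $2K_v$, the function $a_0$ is the constant $\gamma_{k+1}\lesssim\kappa_k$. The function $a_1$ equals $\kappa_k$ or $\kappa_{k+1}\lesssim\Gamma_k\kappa_k$ on three boxes, and vanishes on the rest of $2K_v$. Hence
$$
\sum_{i=0}^1\|\operatorname{div}(a_i\nabla\tilde q_v)\|_{\mathcal M}\lesssim\Gamma_k^C\frac{\kappa_k}{\nu_k}m_k,\qquad
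\|\tilde q_v\|_V^2\lesssim\frac{\Gamma_k^Cm_k^2}{\nu_k\rho_k^{n-2}}\lesssim\Gamma_k^{C}\frac{\kappa_k}{\nu_k}m_kD_k .
$$
Now apply (3.7). $\square$

**Proposition 3.4.** *There is a constant $C$ such that, for every $M\ge1$, there exists $p^M\in V$ with*
$$
p^M=P_{-1}/M>0\ \text{ on }E,\qquad\|-\operatorname{div}(a^M\nabla p^M)-\mathbf 1_E\|_{\mathcal M}\le C/M .
$$

**Proof.** Take $Z_0\in C_c^\infty(\Omega)$ with $Z_0=1$ on $Q_\emptyset$, and put
$$Z=X_0(x_n)\chi_\emptyset^-+Z_0(1-\chi_\emptyset^-).$$
This Lipschitz function vanishes on $\partial\Omega$ and equals $X_0(x_n)$ on $F_\emptyset$. It equals $1$ on all other fibers, on all joints, and on the two boxes $Q_v$ with $|v|=1$. Outside these two boxes there are only two sheaths, and $\nabla Z$ has bounded variation. Hence $\|\operatorname{div}(a_0\nabla Z)\|_{\mathcal M}<\infty$.

Define
$$
p_1=P_{-1}Z-\sum_vP_{|v|}\varphi_v,\qquad p_2=\sum_v\tilde q_v,\qquad p^M=\frac{p_1}M+\frac{p_2}{M^2}.
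$$
Within one generation, the supports have bounded overlap. By (3.5), the sum of the terms of generation $k$ thus has norm $\lesssim D_k^{1/2}$, so both series converge in $V$. Since the sheaths miss $E$, we have $p_1=P_{-1}$ and $p_2=0$ on $E$.

By Lemma 3.2, $p_1$ is constant on each joint and increases affinely by $D_k$ along each fiber of generation $k$. Therefore $a_2\nabla p_1=0$, and
$$
a^M\nabla p^M=\sigma+\frac1M(a_0\nabla p_1+a_1\nabla p_2)+\frac1{M^2}a_0\nabla p_2,\qquad\sigma:=a_1\nabla p_1+a_2\nabla p_2 .
$$
The series for all these fields converge in $L^1$. By (3.4) and $\sum_k2^km_k\hat k^{-2}<\infty$, the divergences of $a_0\nabla p_1$, $a_1\nabla p_2$ and $a_0\nabla p_2$ have finite mass.

It remains to show that $-\operatorname{div}\sigma=\mathbf 1_E$. The field $\sigma$ equals $(m_k/S_k)v_ke_k$ on $F_v$ and $\nabla q_v$ on $K_v$, and it vanishes elsewhere. It is divergence-free in each box. Its normal components match across shared faces, and vanish on all other faces inside $\Omega$.

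Let $\varphi\in C_c^\infty(\Omega)$. Integrating by parts over the fibers of generation at most $k$ and the joints of generation less than $k$ gives
$$
\int\sigma\cdot\nabla\varphi=\lim_{k\to\infty}\sum_{|v|=k}\frac{m_k}{S_k}\int_{F_v\cap K_v}\varphi\,d\mathcal H^{n-1}=\int_E\varphi .
$$
The last equality holds because the face $F_v\cap K_v$ lies in $Q_v$, $|E\cap Q_v|=m_k$, and $\operatorname{diam}Q_v\to0$. $\square$

### 3.3. The exact solution

Lemma 2.1 will turn the residual in Proposition 3.4 into a bounded one. We remove what is left by changing the coefficient. The next lemma can be read as discarding some of the flow lines in Smirnov's decomposition [14], but it has a short direct proof.

**Lemma 3.5.** *Let $\sigma\in L^1(\Omega)^n$ satisfy $-\operatorname{div}\sigma=f_0\in L^\infty(\Omega)$, and let $f$ be measurable with $0\le f\le f_0$. Then $-\operatorname{div}(\omega\sigma)=f$ for some measurable $\omega:\Omega\to[0,1]$.*

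**Proof.** For $\varphi\in C_c^\infty(\Omega)$,
$$
\int f\varphi\le\int f_0\varphi^+=\int\sigma\cdot\nabla\varphi^+\le\int(\sigma\cdot\nabla\varphi)^+ .
$$
Applied to $\pm\varphi$, this shows that $\sigma\cdot\nabla\varphi\mapsto\int f\varphi$ is a well-defined linear functional on a subspace of $L^1(\Omega)$. It is dominated by the sublinear functional $g\mapsto\int g^+$. By the Hahn–Banach theorem, it has a dominated extension to $L^1(\Omega)$. This extension is represented by a function $\omega$ with $0\le\omega\le1$. $\square$

**Theorem 3.6.** *Let $\Omega=(-1,1)^n$ with $n\ge3$, consider case (I) or (II), and let $c,\eta>0$. There is a positive scalar coefficient $a$, with the integrability required in that case, such that:*

*(a) the operator $L=-\operatorname{div}(a\nabla\,\cdot)$ is admissible, and $L^{-1}$ maps $L^\infty(\Omega)$ into itself;*

*(b) the solution $p\in V$ of $Lp=1$ satisfies $|\{p\ne c\}|<\eta$.*

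**Proof.** Choose $\delta$ so that $|\Omega\setminus E|<\eta/5$, and then $M$ so that $C/M<\eta/5$ in Proposition 3.4. The functional $-\operatorname{div}(a^M\nabla p^M)-1\in V^*$ has mass less than $2\eta/5$. Apply Lemma 2.1 to it, with the coefficient $a^M$ and $\tau=\frac12$. The resulting function $p=p^M-w$ satisfies
$$
-\operatorname{div}(a^M\nabla p)=f_0:=1+h\in[\tfrac12,\tfrac32],\qquad|\{p\ne P_{-1}/M\}|<\eta .
$$

The function $f=\frac34-\frac12f_0$ lies between $0$ and $f_0$. Let $\omega$ be given by Lemma 3.5 for the field $a^M\nabla p$, and put $a=(\frac23+\frac43\omega)\,a^M$. Then
$$
-\operatorname{div}(a\nabla p)=\tfrac23f_0+\tfrac43f=1 .
$$
Multiplying $a$ by a constant and dividing $p$ by the same constant moves the plateau to the level $c$. This proves (b).

Since $a$ is comparable to $a^M$, it has the same integrability and the same space $V$. Lemma 3.1 shows that $L$ is admissible. The embedding $V\hookrightarrow L^q(\Omega)$ with $q>2$ gives $L^{-1}(L^\infty)\subset L^\infty$ by Stampacchia's truncation argument [15, Chapter II, Appendix B]. $\square$

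## 4. Failure of the principle

We now place the plateau at one of the switching levels $c_i$.

**Theorem 4.1.** *Let $\Omega=(-1,1)^n$ with $n\ge3$, and consider case (I) or (II). Let $\alpha,\beta,u_1,\dots,u_d$ satisfy (1.2), and let $0<\eta<|\Omega|$. Then there are a scalar coefficient $a$ with the integrability required in that case, and a target $z\in L^\infty(\Omega)$, such that $A=-\operatorname{div}(a\nabla\,\cdot)$ is admissible and the following hold.*

*(a) Outside a set of measure less than $\eta$, we have $\bar u\notin\{u_1,\dots,u_d\}$ and $|\bar y-z|\ge\frac12$.*

*(b) Problem (1.1) has no solution, and $J(\bar u)-\inf J>\beta(|\Omega|-\eta)$.*

*Unless $d=2$ and $u_1=-u_2$, one can in addition have $|\bar y-z|\equiv1$ on $\Omega$.*

**Proof.** We first choose the adjoint state. Unless $d=2$ and $u_1=-u_2$, there is an $i$ with $1\le i<d$ and $c_i\ne0$. Take $a$ and $p$ from Theorem 3.6 with $c=|c_i|$, and put $\bar p=\operatorname{sign}(c_i)\,p$. Then $|A\bar p|\equiv1$.

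In the remaining case, $i=1$ and $c_1=0$. Take $a$ and $p$ from Theorem 3.6 with $c=1$. Choose $\Theta\in C_c^\infty(\mathbb R)$ with $\Theta(0)=0$ and $\Theta(x)=x-1$ near $1$. Then
$$
f:=A\Theta(p)=\Theta'(p)-\Theta''(p)\,a|\nabla p|^2\in L^1(\Omega),
$$
and on $\{p=1\}$ we have $\Theta(p)=0$ and $f=1$. Apply Lemma 2.1 to $f-T_kf$, with $\tau=\frac12$ and $k$ large, and put $\bar p=\Theta(p)-w$. Then $A\bar p=T_kf+h$.

In both cases $A\bar p$ is bounded, and outside a set of measure less than $\eta$ we have $\bar p=c_i$ and $|A\bar p|\ge\frac12$.

Fix $\hat u\in(u_i,u_{i+1})$. Let $\bar u=\hat u$ on $\{\bar p=c_i\}$. Elsewhere, let $\bar u=u_j$ where $c_{j-1}<\bar p\le c_j$. Put
$$\bar y=A^{-1}\bar u,\qquad z=\bar y+A\bar p\in L^\infty(\Omega).$$
Since $A^*=A$, the triple $(\bar u,\bar y,\bar p)$ is the solution of (1.3). This proves (a) and the last assertion.

Part (b) follows from the usual relaxation argument. Let $g_0$ be the piecewise affine function on $[u_1,u_d]$ with nodal values $g_0(u_j)=\frac\alpha2u_j^2$. Its slopes are the $c_j$. Hence (1.3) says that $\bar u$ is the unique minimizer, subject to $u_1\le u\le u_d$, of the strictly convex functional
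$$J_0(u)=\tfrac12\|A^{-1}u-z\|_{L^2}^2+\int_\Omega g_0(u).$$
By (1.2), we have $J\ge J_0$.

Choose controls $u^k\rightharpoonup\bar u$ that take values in $\{u_i,u_{i+1}\}$ on $\{\bar p=c_i\}$ and equal $\bar u$ elsewhere. Since $A^{-1}$ is compact on $L^2(\Omega)$ and $g_0$ is affine on $[u_i,u_{i+1}]$, we obtain $J(u^k)=J_0(u^k)\to J_0(\bar u)$. Thus $\inf J=J_0(\bar u)$, and $\bar u$ is the only possible minimizer of $J$. However,
$$
J(\bar u)-J_0(\bar u)=\Big(\beta-\frac\alpha2(\hat u-u_i)(u_{i+1}-\hat u)\Big)\,|\{\bar p=c_i\}|,
$$
which exceeds $\beta(|\Omega|-\eta)>0$ if $\hat u$ is close enough to $u_i$. $\square$

**Corollary 4.2.** *Let $\Omega=(-1,1)^n$ with $n\ge2$, assume (1.2), and consider admissible operators (1.5) in the setting of Section 2.1.*

*(a) Let $s,t\in[1,\infty]$. The principle (1.4) holds for all targets and all such operators with $\mu\in L^s(\Omega)$ and $1/\lambda\in L^t(\Omega)$ if and only if*
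$$\frac1s+\frac1t\le\frac2{n-1}\qquad\text{and}\qquad(n,s,t)\ne(3,1,\infty).$$

*(b) Let $n=3$ and $\vartheta\ge0$. The principle holds for all targets and all such operators with $1/\lambda\in L^\infty(\Omega)$ and $\mu\log^\vartheta(e+\mu)\in L^1(\Omega)$ if and only if $\vartheta\ge1$.*

**Proof.** Sufficiency is Corollary 2.3. For $n=2$, the condition in (a) always holds. For $n\ge3$, necessity is Theorem 4.1, where case (II) with $\vartheta=0$ covers the triple $(3,1,\infty)$. $\square$

## 5. Conclusion

For Dirichlet problems in divergence form, the generalized multi-bang principle needs neither continuous coefficients nor second derivatives of the adjoint state. It holds for all bounded uniformly elliptic coefficients, and on the Lebesgue scale it extends exactly to the range (1.6). Outside this range, a thin conducting tree can carry flux to a plateau of nearly full measure. Knowing that the state misses the target everywhere then no longer implies that the control from (1.3) is optimal, or even that (1.1) has a solution.
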